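# Admissible separable shrinkage of singular values: closed forms, dimension thresholds and low-rank risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p\times m$ normal mean matrix, with $2\le p\le m$ and known identity covariance, is to be estimated under squared Frobenius loss. An estimator is called separable if it applies one fixed scalar function to every sample singular value. It is shown that an admissible minimax separable estimator exists if and only if $m\ge 3p-1$, and that a proper Bayes minimax one exists if and only if $m\ge 3p+2$. In both cases a hierarchical Bayes estimator given by an elementary formula has the required properties. The smallest maximum risk of an admissible separable estimator over matrices of rank at most $r\ge1$ is shown to have order $rm+p(r^2m)^{1/3}$, whereas the unrestricted order is $rm$. If $m\ge3p-1$ and minimaxity is also required, the order is $rm+p^3/m$, and one explicit estimator attains it for all ranks.

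*AMS subject classifications:* primary 62C15; secondary 62C10, 62C20, 62H12

*Keywords:* Admissibility; Hierarchical Bayes; Low-rank matrix; Minimaxity; Pólya frequency function; Singular value shrinkage

## 1. Introduction

Let $2\le p\le m$ and suppose that

$$X=\Theta+Z,\qquad Z\sim\mathcal N_{p\times m}(0,I_p\otimes I_m).\tag{1.1}$$

An estimator $\delta$ of $\Theta$ has risk $R(\delta,\Theta)=E\|\delta-\Theta\|^2$, where $\|\cdot\|$ is the Frobenius norm. It is minimax when this risk never exceeds $mp$. Write the singular value decomposition as $X=ULV^t$, with $L=\operatorname{diag}(l_1,\dots,l_p)$ and $l_1>\dots>l_p>0$, and put $f_i=l_i^2$. We call

$$\delta_\eta=U\operatorname{diag}\{\eta(l_1),\dots,\eta(l_p)\}V^t\tag{1.2}$$

a *separable* estimator. The measurable function $\eta$ may depend on $p$ and $m$, but not on the data. We often write $\eta(l)=l\{1-\phi(l^2)\}$ and call $\phi$ the shrinkage factor.

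Most matrix denoisers in use are separable. Examples are the estimator of Efron and Morris [5], soft thresholding [4], and the asymptotically optimal shrinkers of [7,17]. These are inadmissible because they are not analytic. The estimators studied by Bayesian methods [1,13,21,22] can be admissible or minimax, but they involve integrals over matrices that couple all the singular values. It is natural to ask whether a suitably smoothed scalar function can have the good properties of both groups.

The question is raised most directly by Tsukuma [21], who sought an admissible minimax estimator with nonnegative, ordered singular values. In the proof of Proposition 2.1 of [21], a hierarchical Bayes estimator $\delta^{BJ}$ is reduced to the form (1.2), with the scalar rule of Strawderman [19] as $\eta$. That reduction integrates over $\{\Lambda>0:\lambda_{ii}<1\text{ for all }i\}$ in place of $\{0<\Lambda<I_p\}$, and the two sets differ for $p\ge2$. We know of no nonlinear separable estimator that has been validly proved admissible.

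This paper determines when admissible minimax separable estimators exist and how much admissibility costs at low rank.

Section 2 constructs a hierarchical prior whose Bayes estimator is exactly separable. The prior is built from the real part of a random Hermitian matrix. For instance, when $m\ge3p-1$ and $m-p-1=2k$, the factor

$$\phi(f)=\frac1{e^{f/2}+1}+\sum_{j=1}^{k}\frac{4f}{f^2+4\pi^2(2j-1)^2}$$

gives an admissible minimax estimator.

Section 3 shows that the condition $m\ge 3p-1$ cannot be weakened by any choice of $\eta$. It also gives the exact threshold $m\ge3p+2$ for proper Bayes minimaxity, which at $p=1$ is Strawderman's dimension five [19,20]. We then find the best low-rank risk of admissible separable estimators, up to universal constants. For $p\times p$ matrices of rank one it has order $p^{4/3}$, while soft thresholding achieves order $p$. Thus, for large square matrices, no smoothing of a thresholding rule can make it admissible while keeping it separable and rate optimal.

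## 2. Separable Bayes estimators

### 2.1. Characterization by the marginal density

Let $\Pi$ be a nonzero measure for which

$$M(X)=\int\exp(-\|X-\Theta\|^2/2)\,\Pi(d\Theta)$$

is finite for all $X$. The generalized Bayes estimator is $X+\nabla\log M(X)$, and $\Pi$ is proper if and only if $M$ is integrable. The function $K(X)=\log M(X)+\|X\|^2/2$ is convex and real analytic. Moreover, $Y\mapsto K(X+Y)-K(X)$ is the cumulant generating function of the posterior distribution given $X$.

We use two results of Brown [2].

**(B1)** Every admissible estimator agrees almost everywhere with a generalized Bayes estimator.

**(B2)** If $\nabla\log M$ is bounded, the generalized Bayes estimator is admissible if and only if $\inf\int\|\nabla\zeta\|^2M\,dX=0$. The infimum is over compactly supported Lipschitz functions $\zeta$ equal to one on the unit ball.

**Lemma 2.1.** *If $\delta_\eta$ is generalized Bayes, then $K(X)=K(0)+\sum_i g(l_i)$, where $g$ is even, convex and real analytic on $\mathbb R$, and $g'=\eta$ almost everywhere on $(0,\infty)$.*

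**Proof.** The equality $\nabla K=\delta_\eta$ holds almost everywhere. By continuity, $\nabla K(PXQ)=P\nabla K(X)Q$ for all $X$ and all orthogonal $P,Q$. Hence $K(PXQ)-K(X)$ is constant in $X$, and it vanishes at $X=0$.

Let $H(l_1,\dots,l_p)$ be the restriction of $K$ to diagonal matrices. Then $\partial_iH=\eta(l_i)$ almost everywhere on the positive orthant. The mixed derivatives of $H$ therefore vanish there, and by analyticity they vanish everywhere. Since $H$ is convex and invariant under permutations and sign changes, the result follows. ∎

For a generalized Bayes $\delta_\eta$ we always take the version $\eta=g'$, which is odd and nondecreasing.

The next lemma applies (B2). Its first part is a volume growth argument of a familiar kind; see [2,15]. Put $w_\nu(X)=\prod_i(1+f_i)^{-\nu}$ for $\nu\ge0$.

**Lemma 2.2.** *Suppose that $\nabla\log M$ is bounded.*

*(i) Let $M\le Cw_\nu$ for a constant $C$. The generalized Bayes estimator is admissible if $2\nu\ge m+p-3$, and $\Pi$ is proper if $2\nu>m+p-1$.*

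*(ii) Let $M\ge cw_\nu$ for a constant $c>0$. The generalized Bayes estimator is inadmissible if $2\nu<m+p-3$, and $\Pi$ is improper if $2\nu\le m+p-1$.*

**Proof.** The Jacobian of the singular value decomposition is proportional to

$$J=\prod_i l_i^{m-p}\prod_{i<j}(f_i-f_j)\le\prod_i l_i^{m+p-2i}.$$

(i) We have

$$\int_{\|X\|\le\rho}M\,dX\le C'\prod_{i=1}^p\int_0^\rho(1+l)^{m+p-2i-2\nu}\,dl .$$

This is bounded in $\rho$ if $2\nu>m+p-1$. It is $O(\rho^2\log\rho)$ if $2\nu\ge m+p-3$.

In the latter case take $\zeta=1-\log\log\|X\|/\log\log\rho$ on $e\le\|X\|\le\rho$, extended by one inside and zero outside. Summing over the shells $e^k\le\|X\|\le e^{k+1}$ gives

$$\int\|\nabla\zeta\|^2M\,dX\le\frac{C''}{(\log\log\rho)^2}\sum_{1\le k\le\log\rho}\frac1k\longrightarrow0 .$$

(ii) Restrict $(l_2,\dots,l_p)$ to a compact box of positive volume in $\{0<l_p<\dots<l_2<1/(2\sqrt p)\}$, and let $l_1\ge1/2$. On this region $MJ\ge c'l_1^\kappa$, where $\kappa=m+p-2-2\nu$. So $M$ is not integrable when $\kappa\ge-1$.

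With the other coordinates fixed, $l_1\mapsto ULV^t$ is a ray of unit speed starting inside the unit ball. Along almost every such ray,

$$1\le\Big(\int_{1/2}^\infty\|\nabla\zeta\|\,dl_1\Big)^2\le\int_{1/2}^\infty\|\nabla\zeta\|^2l_1^\kappa\,dl_1\int_{1/2}^\infty l_1^{-\kappa}\,dl_1 .$$

If $\kappa>1$, integration over the rays gives a positive lower bound for the infimum in (B2). ∎

**Remark 2.1.** The lemma also decides a question left open in [21]. For $a>-m$, put $2\nu=m+a+p-1$. The marginal density for $\delta^{BJ}$ is proportional to

$$\int_{0<\Lambda<I_p}|\Lambda|^{\nu-(p+1)/2}\exp(-\operatorname{tr}\Lambda XX^t/2)\,d\Lambda .$$

It lies between constant multiples of $w_\nu$. For the lower bound, restrict to $\Lambda<(I_p+XX^t)^{-1}$. For the upper bound, use $\operatorname{tr}\Lambda XX^t\ge\operatorname{tr}\Lambda(I_p+XX^t)-p$ and integrate over all $\Lambda>0$.

Convexity of $K$ gives $\langle\nabla\log M(X),Y\rangle\le\log M(X+Y)-\log M(X)+1/2$ for $\|Y\|=1$. Since $\log w_\nu$ is Lipschitz, $\nabla\log M$ is bounded. Thus $\delta^{BJ}$ is admissible exactly when $a\ge-2$. The range $-p+1-2/p<a\le0$ suggested in [21] is correct for $p=2$ and too wide for $p\ge3$.

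### 2.2. A hierarchical prior with a product marginal

Let $P$ be a probability distribution on the real symmetric matrices with $0<\Lambda<I_p$. We keep the first stage of the prior in [21] and consider

$$\Theta\mid\Lambda\sim\mathcal N_{p\times m}\big(0,(\Lambda^{-1}-I_p)\otimes I_m\big),\qquad\Lambda\sim|\Lambda|^{-m/2}P(d\Lambda).\tag{2.1}$$

Then $M(X)=E_P\exp(-\operatorname{tr}\Lambda XX^t/2)$. If this is proportional to $\prod_i\mu(f_i)$, the Bayes estimator is separable with factor $\phi=-2\mu'/\mu$.

Hermitian matrices whose Laplace transforms factor over the eigenvalues are tied to Pólya frequency functions [6,11,14]. The determinant calculation below is standard in that theory. We apply it to a power of the sine, which is a Pólya frequency function of finite order by Schoenberg [16], and then take real parts. Define

$$\omega(\lambda)=\sin^{\nu-1}(\pi\lambda),\qquad\mu_\nu(s)=\frac{\int_0^1e^{-\lambda s/2}\omega(\lambda)\,d\lambda}{\int_0^1\omega(\lambda)\,d\lambda},\qquad s\in\mathbb R .$$

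**Lemma 2.3.** *For every real $\nu>p-1$ there is a distribution $P_\nu$ on the real symmetric matrices with $0<\Lambda<I_p$ such that*

$$E_{P_\nu}\exp(-\operatorname{tr}\Lambda S/2)=\prod_{i=1}^p\mu_\nu(s_i)\tag{2.2}$$

*for every real symmetric $S$ with eigenvalues $s_1,\dots,s_p$.*

**Proof.** Write $\mathcal V(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$. Draw $\lambda\in(0,1)^p$ from the density proportional to

$$\mathcal V(\lambda)\prod_{i<j}\sin\pi(\lambda_j-\lambda_i)\prod_i\sin^{\nu-p}(\pi\lambda_i).\tag{2.3}$$

This function is nonnegative because $|\lambda_j-\lambda_i|<1$, and it is integrable because $\nu-p>-1$. Let $W$ be an independent Haar unitary matrix, and put $H=W\operatorname{diag}(\lambda)W^*$ and $\Lambda=(H+\bar H)/2$. Then $0<\Lambda<I_p$, and $\operatorname{tr}\Lambda S=\operatorname{tr}HS$ for real symmetric $S$.

For $k\le p-1$, the ratio $\omega^{(k)}/\omega$ is a polynomial in $\cot\pi\lambda$ of degree $k$, with leading coefficient $\pi^k(\nu-1)\cdots(\nu-k)\ne0$. Also,

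$$\cot\pi\lambda_i-\cot\pi\lambda_j=\frac{\sin\pi(\lambda_j-\lambda_i)}{\sin\pi\lambda_i\,\sin\pi\lambda_j}.$$

Hence (2.3) is a constant multiple of $\mathcal V(\lambda)\det[\omega^{(k-1)}(\lambda_i)]_{i,k\le p}$.

For distinct $s_j$, Harish-Chandra's formula [8] states that the expectation of $\exp(-\operatorname{tr}HS/2)$ over $W$ is a constant multiple of $\det[e^{-\lambda_is_j/2}]/\{\mathcal V(\lambda)\mathcal V(s)\}$. By Andréief's identity, the left side of (2.2) is therefore proportional to

$$\frac1{\mathcal V(s)}\det\Big[\int_0^1e^{-\lambda s_j/2}\omega^{(k-1)}(\lambda)\,d\lambda\Big]_{j,k\le p}.$$

The derivatives of $\omega$ up to order $p-2$ vanish at both endpoints. Integration by parts shows that the $(j,k)$ entry is $(s_j/2)^{k-1}\mu_\nu(s_j)\int_0^1\omega$. The Vandermonde factor now cancels. Continuity extends (2.2) to all $S$, and $S=0$ fixes the constant. ∎

Let $\delta^\nu$ be the Bayes estimator for (2.1) with $P=P_\nu$. Cauchy's beta integral gives

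$$\mu_\nu(f)\propto e^{-f/4}\,\Big|\Gamma\Big(\frac{\nu+1}2+\frac{if}{4\pi}\Big)\Big|^{-2}.$$

With $\psi$ the digamma function, the shrinkage factor of $\delta^\nu$ is thus

$$\phi_\nu(f)=\frac12-\frac1\pi\operatorname{Im}\psi\Big(\frac{\nu+1}2+\frac{if}{4\pi}\Big).\tag{2.4}$$

For integer $\nu$, the recurrence and reflection formulas for $\psi$ make this elementary:

$$\phi_{2k}(f)=\frac1{e^{f/2}+1}+\sum_{j=1}^k\frac{4f}{f^2+4\pi^2(2j-1)^2},$$

$$\phi_{2k+1}(f)=\frac2f-\frac1{e^{f/2}-1}+\sum_{j=1}^k\frac{4f}{f^2+16\pi^2j^2}.$$

**Lemma 2.4.** *For $\nu>1$ and all real $f$,*

$$0<\phi_\nu(f)<1,\qquad\phi_\nu(-f)=1-\phi_\nu(f),\qquad f\phi_\nu(f)\le2\nu,\qquad0\le-\phi_\nu'(f)\le\frac{\phi_\nu(f)^2}{2\nu}.$$

*On $f\ge0$, $\mu_\nu(f)$ lies between positive multiples of $(1+f)^{-\nu}$.*

**Proof.** Let $\lambda$ have density proportional to $e^{-\lambda f/2}\omega(\lambda)$ on $(0,1)$. Then $\phi_\nu=E\lambda$ and $-2\phi_\nu'=\operatorname{Var}\lambda$. The first two assertions follow, since $\omega$ is symmetric about $1/2$.

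Write the density as a multiple of $\lambda^{\nu-1}e^{-v(\lambda)}$. The function

$$v'(\lambda)=f/2+(\nu-1)(1/\lambda-\pi\cot\pi\lambda)$$

is increasing and is at least $f/2$. Integration by parts gives $E[\lambda v']=\nu$ and $E[\lambda^2v']=(\nu+1)E\lambda$. The first identity yields $f\phi_\nu\le2\nu$.

For an independent copy $\tilde\lambda$, we have $E[\lambda\tilde\lambda(\lambda-\tilde\lambda)\{v'(\lambda)-v'(\tilde\lambda)\}]\ge0$. By the two identities this says $(\nu+1)(E\lambda)^2\ge\nu E\lambda^2$, which is the bound on $-\phi_\nu'$.

The last assertion follows from $\omega(\lambda)\sim(\pi\lambda)^{\nu-1}$ as $\lambda\to0$. ∎

In particular, $\eta(l)=l\{1-\phi_\nu(l^2)\}$ is nonnegative and increasing, so $\delta^\nu$ has both shape properties required in [21].

### 2.3. Admissible and minimax estimators

**Lemma 2.5.** *Let $\phi$ be a smooth positive function on $[0,\infty)$ with $0\le-\phi'\le\phi^2/(2\nu)$ and $f\phi(f)\le\xi$, for constants $\nu,\xi>0$. If*

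$$\xi\{1+(p+1)/\nu\}\le2m,$$

*then the separable estimator with factor $\phi$ is minimax.*

**Proof.** Write $\phi_i=\phi(f_i)$ and $\phi_i'=\phi'(f_i)$. Stein's formula ([18]; Lemma 2.2 of [21]) states that $R-mp$ is the expectation of

$$\sum_i\{f_i\phi_i^2-2(m-p+1)\phi_i-4f_i\phi_i'\}-4\sum_{i<j}\frac{f_i\phi_i-f_j\phi_j}{f_i-f_j}.$$

This expression equals

$$\sum_i\{f_i\phi_i^2-2m\phi_i-4f_i\phi_i'\}+2\sum_{i<j}(f_i+f_j)\frac{\phi_j-\phi_i}{f_i-f_j}.$$

Since $(1/\phi)'\le1/(2\nu)$, the last quotient is at most $\phi_i\phi_j/(2\nu)$. Moreover, $(f_i+f_j)\phi_i\phi_j\le\xi(\phi_i+\phi_j)$ and $-4f_i\phi_i'\le2\xi\phi_i/\nu$. The whole expression is therefore at most

$$[\xi\{1+(p+1)/\nu\}-2m]\sum_i\phi_i\le0.\qquad∎$$

**Theorem 2.1.** *Let $\nu>p-1$. The separable estimator $\delta^\nu$ with factor (2.4) is generalized Bayes, and:*

*(i) it is minimax if and only if $\nu\le m-p-1$;*

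*(ii) it is admissible if and only if $2\nu\ge m+p-3$;*

*(iii) its prior is proper if and only if $2\nu>m+p-1$.*

**Proof.** By Lemmas 2.3 and 2.4, $M$ lies between positive multiples of $w_\nu$, and $\|\nabla\log M\|^2=\sum_if_i\phi_\nu(f_i)^2\le2\nu p$. Lemma 2.2 gives (ii) and (iii).

Sufficiency in (i) is Lemma 2.5 with $\xi=2\nu$. Necessity follows from Proposition 3.2 below, whose proof does not use this theorem. ∎

## 3. Limits on admissible separable estimators

### 3.1. General results

We now place no assumption on $\eta$ beyond the decision-theoretic ones. The proofs of the two propositions below and of the results of Section 3.2 are in Section 3.3.

**Proposition 3.1.** *Let $\delta_\eta$ be generalized Bayes. For real $x\ne y$, put $S=\{\eta(x)-\eta(y)\}/(x-y)$. Then*

$$(p-1)S^2\le\eta'(x)\big\{(p+1)\eta'(y)+2\eta'(x)-4S+2S^2(x-y)^2\big\}.\tag{3.1}$$

Dividing by $p$ and formally letting $p\to\infty$ gives $S^2\le\eta'(x)\eta'(y)$. This is Löwner's condition [12] for monotonicity on $2\times2$ matrices. So the order preservation established in [21] is the first of the constraints on a Bayes shrinker. The next one prevents $\eta$ from being nearly flat at one place and having slope near one at a nearby place.

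**Corollary 3.1.** *Let $\delta_\eta$ be generalized Bayes, and suppose $|\eta(l)-l|\le b$ for all $l\ge0$, where $b>0$. Then*

$$\eta'(x)\ge\frac p{100(p+b^2)}\qquad\text{for }0\le x\le b.$$

**Proof.** By the mean value theorem there is $y\in[4b,5b]$ with $\eta'(y)\le3$. For this $y$ we have $3b\le y-x\le5b$ and $S\ge1/3$. We may assume $\eta'(x)\le1$. Dividing (3.1) by $S^2$ then gives

$$p/2\le p-1\le\eta'(x)(27p+45+50b^2)\le50\,\eta'(x)(p+b^2).\qquad∎$$

The separable formula obtained in [21] corresponds to the weight $\lambda^{\nu-1}$ in place of $\omega$, with $2\nu=m+a+p-1>p-1$. It has $\eta'(0)=1/(\nu+1)$, and one may take $b^2=2\nu$. By Corollary 3.1 it is not generalized Bayes, and so is inadmissible, at least for $p\ge400$. This concerns that formula, not the estimator $\delta^{BJ}$ itself.

Minimaxity imposes a restriction of a different kind.

**Proposition 3.2.** *Let $\delta_\eta$ be generalized Bayes and minimax. Then $\nabla\log M$ is bounded, and $M\ge cw_{\nu_0}$ for some $c>0$, where $\nu_0=\max(m-p-1,0)$.*

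**Theorem 3.1.** *Let $2\le p\le m$.*

*(i) An admissible minimax separable estimator exists if and only if $m\ge3p-1$.*

*(ii) A proper Bayes minimax separable estimator exists if and only if $m\ge3p+2$.*

*In either case $\delta^{m-p-1}$ is such an estimator.*

**Proof.** If $m\ge3p-1$, then $\nu=m-p-1$ exceeds $p-1$, and Theorem 2.1 gives both existence statements.

Conversely, let $\delta_\eta$ be admissible and minimax. By (B1), Proposition 3.2 and Lemma 2.2(ii), we have $2\nu_0\ge m+p-3$. The right side is positive, so $\nu_0=m-p-1$ and $m\ge3p-1$. If $\delta_\eta$ is proper Bayes and minimax, the same results give $2\nu_0>m+p-1$, that is, $m\ge3p+2$. ∎

### 3.2. Risk at low rank

Put

$$\mathcal R_r(\delta)=\sup\{R(\delta,\Theta):\operatorname{rank}\Theta\le r\}.$$

Matrices supported on the first $r$ rows form an unrestricted normal mean problem of dimension $rm$. Hence $\mathcal R_r(\delta)\ge rm$ for every estimator. Soft thresholding attains this order [4].

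The estimator $\delta^\nu$ shrinks by at most one half, so it cannot come close to this bound for small $r$. We therefore shift its factor. For $t\ge3m/2$, put $\varepsilon=p/t$ and $\nu'=(m+p)/2$, and let $\delta^{[t]}$ be the separable estimator with factor

$$\phi(f)=(1-\varepsilon)\,\phi_{6p}\big((1-\varepsilon)(f-t)\big)+\varepsilon\,\phi_{\nu'}(\varepsilon f).\tag{3.2}$$

The first term acts as a smooth threshold at $f=t$. The second makes the prior proper.

**Lemma 3.1.** *The estimator $\delta^{[t]}$ is proper Bayes and admissible. Suppose that either*

*(a) $t\ge8m$, or*

*(b) $t=3m/2$ and $m\ge140p$.*

*Then, with a universal constant $C$,*

$$\mathcal R_r(\delta^{[t]})\le C(rt+mp^3/t^2)\qquad\text{for }0\le r\le p.$$

*In case (b) the estimator is also minimax.*

**Theorem 3.2.** *There are universal constants $c,C>0$ such that, for $2\le p\le m$ and $1\le r\le p$,*

$$c\{rm+p(r^2m)^{1/3}\}\le\inf_\eta\mathcal R_r(\delta_\eta)\le C\{rm+p(r^2m)^{1/3}\},$$

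*where the infimum is over admissible separable estimators. The lower bound holds for every generalized Bayes separable estimator. The upper bound is attained by $\delta^{[t]}$ with $t=\max\{8m,\ p(m/r)^{1/3}\}$.*

Consequently, along any sequence of problems with $r\ge1$ and $rm^2/p^3\to0$, separable estimators that attain the optimal order $rm$ are eventually inadmissible. This includes every sequence with $m/p$ bounded and $r/p\to0$.

**Theorem 3.3.** *Let $p\ge2$ and $m\ge3p-1$. With universal constants $c,C>0$, every admissible minimax separable estimator satisfies*

$$\mathcal R_r(\delta_\eta)\ge c(rm+p^3/m)\qquad\text{for }0\le r\le p.$$

*Let $\delta^*=\delta^{[3m/2]}$ if $m\ge140p$, and $\delta^*=\delta^{m-p-1}$ otherwise. Then $\delta^*$ is separable, admissible and minimax, and*

$$\mathcal R_r(\delta^*)\le C(rm+p^3/m)\qquad\text{simultaneously for }0\le r\le p.$$

Thus, for $m\ge3p-1$, separable estimators can be admissible, minimax and rate optimal at every positive rank exactly when $p^{3/2}=O(m)$. The constants in Theorems 3.2 and 3.3 have not been optimized.

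### 3.3. Proofs

Write $\|\cdot\|_{\rm op}$ for the operator norm. We use the bound [3]

$$\Pr\big(\|Z\|_{\rm op}>\sqrt m+\sqrt p+s\big)\le e^{-s^2/2},\qquad s\ge0.\tag{3.3}$$

We also use the inequalities of Weyl and Mirsky [10]. They state that the ordered singular values of two matrices differ by at most the operator norm of the difference in each coordinate, and by at most its Frobenius norm in Euclidean distance. Diagonal matrices below are $p\times m$.

**Proof of Proposition 3.1.** Put $k=p-1$ and $d=x-y$. Consider the posterior distribution given $X_0=\operatorname{diag}(x,y,\dots,y)$, and the $k$-vector $w=(\theta_{1j}+\theta_{j1})_{2\le j\le p}$.

Add $\tau_j$ to the entries $(1,j)$ and $(j,1)$ of $X_0$, for $2\le j\le p$. The leading $p\times p$ block remains symmetric. Its eigenvalues are $x+e$, $y-e$, and $y$ repeated $p-2$ times, where $e(d+e)=\|\tau\|^2$. For small $\tau$,

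$$e=\|\tau\|^2/d-\|\tau\|^4/d^3+O(\|\tau\|^6).$$

The function $g$ of Lemma 2.1 is even, so the cumulant generating function of $w$ is

$$g(x+e)+g(y-e)-g(x)-g(y)=S\|\tau\|^2+T\|\tau\|^4+O(\|\tau\|^6),$$

where $T=\{\eta'(x)+\eta'(y)-2S\}/(2d^2)$.

Apply the Laplacian once and twice to the moment generating function at $\tau=0$. This gives

$$E\|w\|^2=2kS,\qquad E\|w\|^4=8k(k+2)(T+S^2/2),$$

and hence

$$\operatorname{Var}\|w\|^2=8k(k+2)T+8kS^2 .$$

Differentiating a posterior expectation with respect to $x$ gives its posterior covariance with $\theta_{11}$. Therefore

$$\operatorname{Var}\theta_{11}=\eta'(x),\qquad\operatorname{Cov}(\theta_{11},\|w\|^2)=2k\{\eta'(x)-S\}/d .$$

The Cauchy–Schwarz inequality now reads

$$k\{\eta'(x)-S\}^2\le\eta'(x)\big[(k+2)\{\eta'(x)+\eta'(y)-2S\}+2S^2d^2\big].$$

Expanding the left side gives (3.1). ∎

The next lemma converts a bound on the risk into a bound on $\eta$.

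**Lemma 3.2.** *Let $\delta_\eta$ be generalized Bayes, and suppose $\mathcal R_r(\delta_\eta)\le A<\infty$ for some $1\le r\le p$. Put $b=4\sqrt m+2\sqrt{A/r}$. Then $|\eta(l)-l|\le b$ for all $l\ge0$, and*

$$R(\delta_\eta,0)\ge c\,mp^3/b^4$$

*with a universal constant $c>0$.*

**Proof.** Let $\Theta$ have $r$ singular values equal to $\sigma\ge0$ and the others zero. By (3.3) and Markov's inequality, there is a realization with $\|Z\|_{\rm op}\le4\sqrt m$ and $\|\delta_\eta-\Theta\|^2\le4A$.

The ordered singular values of $\delta_\eta$ are the $\eta(l_i)$. By the inequalities of Weyl and Mirsky, some $i\le r$ satisfies

$$|l_i-\sigma|\le4\sqrt m,\qquad|\eta(l_i)-\sigma|\le2\sqrt{A/r}.$$

Taking $\sigma=l+4\sqrt m$ and using monotonicity gives $\eta(l)\le l+b$. Taking $\sigma=l-4\sqrt m$ gives $\eta(l)\ge l-b$ for $l\ge4\sqrt m$. For smaller $l$ this bound follows from $\eta(l)\ge0$.

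Since $b^2\ge p$ and $\eta(0)=0$, Corollary 3.1 gives $\eta(l)\ge pl/(200b^2)$ on $[0,b]$. Thus

$$R(\delta_\eta,0)\ge\Big(\frac p{200b^2}\Big)^2E\big[\|Z\|^2;\ \|Z\|_{\rm op}\le4\sqrt m\big].$$

Because $E\|Z\|^4\le3(mp)^2$, the Cauchy–Schwarz inequality and (3.3) show that the last expectation is at least $mp(1-\sqrt3\,e^{-m})\ge mp/2$. ∎

**Proof of Proposition 3.2.** Put $\gamma(l)=g(l)-l^2/2$. Up to an additive constant, $\log M$ equals $G(X)=\sum_i\gamma(l_i)$. Lemma 3.2 with $r=p$ and $A=mp$ gives $|\gamma'|\le6\sqrt m$. So $G$ is Lipschitz and $\nabla\log M$ is bounded.

Write $\bar G(\Theta)=EG(\Theta+Z)$. As in the information inequality method of [9],

$$0\ge R(\delta_\eta,\Theta)-mp=2\Delta\bar G(\Theta)+E\|\nabla G(\Theta+Z)\|^2\ge2\Delta\bar G(\Theta)+\|\nabla\bar G(\Theta)\|^2 .$$

Let $\mathcal S$ be the class of Lipschitz functions $G$ for which $2\Delta\bar G+\|\nabla\bar G\|^2\le0$ everywhere. This class is preserved by translations, addition of constants and averaging. It is also closed under pointwise limits with a common Lipschitz constant, since the derivatives of $\bar G$ then converge by dominated convergence.

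Let $D_s=\operatorname{diag}((p-1)s,\dots,s,0)$. By the preceding properties,

$$G_u(X)=\frac1u\int_u^{2u}\{G(X+D_s)-G(D_s)\}\,ds$$

belongs to $\mathcal S$.

Fix $X$, put $n=m-p+1$, and let $y=(x_{pp},\dots,x_{pm})\in\mathbb R^n$. First-order perturbation of singular values gives, as $s\to\infty$,

$$l_i(X+D_s)=(p-i)s+x_{ii}+o(1)\quad(i<p),\qquad l_p(X+D_s)=\|y\|+o(1).$$

Since $\gamma$ is Lipschitz, for fixed $j\ge1$ and $x$,

$$\frac1u\int_u^{2u}\{\gamma(js+x)-\gamma(js)\}\,ds=x\,\frac{\gamma(2ju)-\gamma(ju)}{ju}+O(1/u).$$

The quotients on the right are bounded. Along a subsequence $u\to\infty$, the functions $G_u$ therefore converge pointwise to

$$\sum_{i<p}c_ix_{ii}+\gamma(\|y\|)-\gamma(0)$$

for some constants $c_i$, and this limit belongs to $\mathcal S$.

Let $\bar\gamma$ be the convolution of $\gamma(\|\cdot\|)$ with the standard normal density on $\mathbb R^n$. We have shown that

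$$2\Delta\bar\gamma+\|\nabla\bar\gamma\|^2\le-\sum_ic_i^2\le0 .$$

Hence $e^{\bar\gamma/2}$ is a positive superharmonic function on $\mathbb R^n$. Such a function is constant if $n\le2$. If $n\ge3$, the minimum principle bounds it below by a positive multiple of $(1+\|y\|)^{2-n}$.

Finally, $\bar\gamma-\gamma(\|\cdot\|)$ is bounded and $n-2=m-p-1$. Thus $e^{\gamma(l)}\ge c(1+l^2)^{-\nu_0}$, and the product over the singular values gives the assertion. ∎

**Proof of Lemma 3.1.** Let $\Lambda_1$ and $\Lambda_2$ be independent. Take $\Lambda_2\sim P_{\nu'}$, and let $\Lambda_1$ have density proportional to $\exp\{(1-\varepsilon)t\operatorname{tr}\Lambda_1/2\}$ with respect to $P_{6p}$. Use the distribution of $(1-\varepsilon)\Lambda_1+\varepsilon\Lambda_2$ as $P$ in (2.1). By Lemma 2.3,

$$M(X)\propto\prod_i\mu_{6p}\big((1-\varepsilon)(f_i-t)\big)\,\mu_{\nu'}(\varepsilon f_i).$$

The Bayes estimator therefore has factor (3.2).

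Call the two terms of (3.2) $\phi^{(1)}$ and $\phi^{(2)}$. By Lemma 2.4, $\phi$ is decreasing with values in $(0,1)$, and

$$\phi^{(1)}(f)\le\frac{12p}{f-t}\quad(f>t),\qquad f\phi^{(2)}(f)\le\min\Big(\frac{\varepsilon f}2,\ m+p\Big).$$

Since also $\phi^{(1)}\le1$, we have $f\phi^{(1)}\le t+12p$ for all $f\ge0$, and $f\phi^{(1)}\le16p$ for $f\ge4t$. Treating $f\le4t$ and $f>4t$ separately gives

$$f\phi(f)\le\xi:=\max(t+14p,\ m+17p).\tag{3.4}$$

Thus $\nabla\log M$ is bounded. Moreover, $M$ is at most a multiple of $w_{6p+\nu'}$. Lemma 2.2(i) shows that the prior is proper and the estimator is admissible.

*Minimaxity.* In case (b), $\nu'\ge6p$, so

$$-\phi'\le\frac{(\phi^{(1)})^2+(\phi^{(2)})^2}{12p}\le\frac{\phi^2}{12p}.$$

Also $\xi\le8m/5$ and $1+(p+1)/(6p)\le5/4$. Lemma 2.5 with $\nu=6p$ gives minimaxity.

*Risk bound.* The function $\eta$ is increasing, $0\le\eta(l)\le l$, and $l-\eta(l)\le\sqrt\xi$ by (3.4). Let $\operatorname{rank}\Theta\le r$. Then $l_i\le\|Z\|_{\rm op}$ for $i>r$.

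Split $\delta^{[t]}=\delta'+\delta''$, where $\delta'$ contains the first $r$ singular components. The matrix $\delta'-\Theta$ has rank at most $2r$ and operator norm at most $\sqrt\xi+2\|Z\|_{\rm op}$. The singular values of $\delta''$ are at most $\eta(\|Z\|_{\rm op})$. Hence

$$\|\delta^{[t]}-\Theta\|^2\le4r\big(\sqrt\xi+2\|Z\|_{\rm op}\big)^2+2p\,\eta(\|Z\|_{\rm op})^2 .\tag{3.5}$$

The first term has expectation at most $Crt$.

For $f\le5t/6$, the reflection identity and the bound $f\phi_\nu\le2\nu$ in Lemma 2.4 give

$$1-\phi(f)\le\frac{12p}{t-f}+\varepsilon\le\frac{73p}t .$$

In both cases (a) and (b), $\sqrt{5t/6}\ge\sqrt m+\sqrt p+\sqrt t/40$. So the event $\|Z\|_{\rm op}^2>5t/6$ has probability at most $e^{-t/3200}$ by (3.3). Using $E\|Z\|_{\rm op}^4\le Cm^2$ on that event, we obtain

$$E\,\eta(\|Z\|_{\rm op})^2\le C\big(mp^2/t^2+me^{-t/6400}\big)\le C'mp^2/t^2 .$$

Substitution in (3.5) completes the proof. ∎

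**Proof of Theorem 3.2.** The upper bound is Lemma 3.1(a) with the stated $t$.

For the lower bound, (B1) allows us to assume that $\delta_\eta$ is generalized Bayes. We may also assume that $A=\mathcal R_r(\delta_\eta)$ is finite. Since $A\ge rm$, the number $b$ of Lemma 3.2 satisfies $b^2\le36A/r$. That lemma gives

$$A\ge R(\delta_\eta,0)\ge c'\,mp^3r^2/A^2 .$$

Thus $A\ge c''p(r^2m)^{1/3}$. Together with $A\ge rm$, this proves the result. ∎

**Proof of Theorem 3.3.** Let $\delta_\eta$ be admissible and minimax. By (B1), Lemma 3.2 applies with $r=p$ and $A=mp$, for which $b=6\sqrt m$. It gives $R(\delta_\eta,0)\ge cp^3/m$. Together with $\mathcal R_r\ge rm$, this proves the lower bound.

If $m\ge140p$, all the assertions about $\delta^*$ follow from Lemma 3.1(b). If $3p-1\le m<140p$, then $\delta^*$ is admissible and minimax by Theorem 3.1, and its risk is at most $mp\le140^2p^3/m$. ∎

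## References

[1] J.O. Berger, W. Strawderman, D. Tang, Posterior propriety and admissibility of hyperpriors in normal hierarchical models, Ann. Statist. 33 (2005) 606–646.

[2] L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42 (1971) 855–903.

[3] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001, pp. 317–366.

[4] D. Donoho, M. Gavish, Minimax risk of matrix denoising by singular value thresholding, Ann. Statist. 42 (2014) 2413–2440.

[5] B. Efron, C. Morris, Empirical Bayes on vector observations: An extension of Stein's method, Biometrika 59 (1972) 335–347.

[6] Y.-P. Förster, M. Kieburg, H. Kösters, Polynomial ensembles and Pólya frequency functions, J. Theoret. Probab. 34 (2021) 1917–1950.

[7] M. Gavish, D.L. Donoho, Optimal shrinkage of singular values, IEEE Trans. Inform. Theory 63 (2017) 2137–2152.

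[8] Harish-Chandra, Differential operators on a semisimple Lie algebra, Amer. J. Math. 79 (1957) 87–120.

[9] J.L. Hodges, E.L. Lehmann, Some applications of the Cramér–Rao inequality, in: Proc. Second Berkeley Symp. Math. Statist. Probab., 1951, pp. 13–22.

[10] R.A. Horn, C.R. Johnson, Matrix Analysis, second ed., Cambridge University Press, 2013.

[11] A.B.J. Kuijlaars, P. Román, Spherical functions approach to sums of random Hermitian matrices, Int. Math. Res. Not. (2019) 1005–1029.

[12] K. Löwner, Über monotone Matrixfunktionen, Math. Z. 38 (1934) 177–216.

[13] T. Matsuda, F. Komaki, Singular value shrinkage priors for Bayesian prediction, Biometrika 102 (2015) 843–854.

[14] G. Olshanski, A. Vershik, Ergodic unitarily invariant measures on the space of infinite Hermitian matrices, Amer. Math. Soc. Transl. Ser. 2, 175 (1996) 137–175.

[15] O. Roshka, Beyond Brown's radial tests: Admissibility, parabolicity, and a doubling-Poincaré prior that neither test decides, arXiv:2610.34309, 2026.

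[16] I.J. Schoenberg, On the zeros of the generating functions of multiply positive sequences and functions, Ann. of Math. 62 (1955) 447–471.

[17] A.A. Shabalin, A.B. Nobel, Reconstruction of a low-rank matrix in the presence of Gaussian noise, J. Multivariate Anal. 118 (2013) 67–76.

[18] C. Stein, Estimation of the mean of a multivariate normal distribution, in: Proc. Prague Symp. Asymptotic Statistics, 1974, pp. 345–381.

[19] W.E. Strawderman, Proper Bayes minimax estimators of the multivariate normal mean, Ann. Math. Statist. 42 (1971) 385–388.

[20] W.E. Strawderman, On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution, in: Proc. Sixth Berkeley Symp. Math. Statist. Probab., vol. 1, 1972, pp. 51–55.

[21] H. Tsukuma, Admissibility and minimaxity of Bayes estimators for a normal mean matrix, J. Multivariate Anal. 99 (2008) 2251–2264.

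[22] H. Tsukuma, T. Kubokawa, Proper Bayes and minimax predictive densities related to estimation of a normal mean matrix, J. Multivariate Anal. 159 (2017) 138–150.
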